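# Finite Variance of Twisted Particle Filters and the Role of the Resampling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Twisted particle filters alter the sampling law of a particle filter in order to estimate marginal likelihoods more accurately. Ala-Luhtala, Whiteley, Heine and Piché equipped them with systematic resampling and Gaussian twisting functions. We ask whether the resulting estimate has finite variance once there are enough particles, and find that the answer depends on the resampling method. For an autoregression observed in heavy-tailed noise we compute the critical moment exactly. It grows linearly in the number of particles under systematic resampling, which is the best unbiased method. It stays bounded under multinomial resampling, which is the worst. For nonlinear models we give, for each method, a necessary and sufficient condition for additional particles to restore every moment. We apply the analysis to two positioning problems. Finally, we construct a positive unbiased estimate that is smaller in the convex order than both the twisted and the untwisted estimates.

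**Index Terms**—Twisted particle filter, systematic resampling, heavy tails, convex order, particle MCMC.

## I. Introduction

Bayesian calibration of a state-space model is often carried out by particle Markov chain Monte Carlo (PMCMC), in which a particle filter supplies an unbiased estimate of the likelihood [3]. The second moment of that estimate is important. If it is infinite, averages along the chain typically have infinite asymptotic variance, however small the variance of the log-likelihood estimate may be [4], [5].

Twisted particle filters [2] improve the estimate by steering one particle per time step with a twisting function. Ala-Luhtala et al. [1] extended them to general resampling methods and obtained Gaussian twisting functions by linearizing the model. They proved that the estimate is unbiased, and exact for an ideal twisting function. For other twisting functions they measured the variance of its logarithm by simulation. The variance bounds in [2] assume uniform upper and lower bounds on the model densities, which excludes Gaussian models.

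There is reason for concern. With bounded likelihood functions the bootstrap estimate is bounded, but the twisted estimate divides by a sum of values of the twisting function, and a Gaussian function decays quickly. With one particle the method is Gaussian importance sampling, whose moments were characterized by Pitt et al. [6]; see also [7]. With $n$ particles the sum is small only if all $n$ are far away, so one might expect a large $n$ to remove the problem. We determine when it does. To our knowledge the question has not been studied for $n>1$. The paper makes four contributions.

*1) Exact moments:* Theorem 1 treats scalar models with heavy-tailed measurement noise. The number of finite moments beyond the first is exactly proportional to $n$ under systematic resampling, whereas under multinomial resampling the variance can be infinite for every $n$. Earlier comparisons of resampling methods concern conditional variance and consistency, and by those criteria systematic resampling can be the worse of the two [8], [9].

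*2) A general criterion:* Theorem 2 characterizes the models in which enough particles compensate for any Gaussian twisting function. If systematic resampling fails to do so, then every unbiased method fails. Theorem 3 quantifies the failure when part of the state is unobserved.

*3) Algorithms:* Theorem 4 gives two ways to recover all the moments of the untwisted filter without increasing any convex measure of error.

*4) Applications:* In the signal strength example of [1], the twisted bootstrap filters have no finite moment beyond the first, for any number of particles.

Section II sets up the problem. Sections III and IV contain the moment results, Section V the algorithms and Section VI the applications. Section VII concludes, and the proofs follow in the appendices.

## II. Problem Formulation

Fix measurements $y_{0:t}$. The state takes values in $\mathbb R^{d_x}$ and evolves as
$$X_0\sim\mathcal N(\nu_0,\mathbf Q_0),\qquad X_k\sim\mathcal N(c_{k-1}(X_{k-1}),\mathbf Q_k),$$
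with each $\mathbf Q_k$ positive definite. The likelihood $g_k(x)=p(y_k\mid x_k=x)$ is bounded and almost everywhere positive. We write $|\cdot|$ for the Euclidean norm.

Let $\mathbb P$ be the law of the bootstrap filter with $n$ particles. Under $\mathbb P$,
$$\xi_k^i=b_k^i+\mathbf Q_k^{1/2}\omega_k^i,\qquad b_0^i=\nu_0,\qquad b_k^i=c_{k-1}\big(\xi_{k-1}^{A_{k-1}^i}\big),$$
where the $\omega_k^i$ are independent standard Gaussian vectors and the $A_k^i$ are ancestor indices. The weights are $W_k^i=g_k(\xi_k^i)$, with normalized values $\bar W_k^i$.

A *Gaussian twisting* is a sequence of bounded functions
$$\psi_k(x)=\exp\{-\tfrac12x^T\boldsymbol\Gamma_kx+x^T\beta_k\},\qquad\boldsymbol\Gamma_k\succeq0 .$$
Its parameters may depend on all the measurements but not on the particles. This is the construction of [1, Sec. V-B] when the linearization points are found from the data alone. Dependence on the particles is allowed in Theorem 4 and Proposition 2.

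Put $V_{-1}=\mathbb E\psi_0(X_0)$, $V_k(x)=\mathbb E[\psi_{k+1}(X_{k+1})\mid X_k=x]$ for $0\le k<t$, and $V_t=1$. The untwisted and twisted estimates of $p(y_{0:t})$ are
$$Z=\prod_{k=0}^t\frac1n\sum_iW_k^i,\qquad\widetilde Z=V_{-1}\prod_{k=0}^t\frac{\sum_iW_k^iV_k(\xi_k^i)}{\sum_i\psi_k(\xi_k^i)}.\tag{1}$$
The twisted filter samples from the law $\widetilde{\mathbb P}$ with $d\widetilde{\mathbb P}/d\mathbb P=L:=Z/\widetilde Z$ [1, Thm. 1 and App. B]. Hence
$$\widetilde{\mathbb E}[\widetilde Z^{1+p}]=\mathbb E[Z\widetilde Z^p].\tag{2}$$
We study the *moment index*
$$\kappa_n=\sup\{p\ge0:\widetilde{\mathbb E}[\widetilde Z^{1+p}]<\infty\}.$$
The variance is finite if $\kappa_n>1$ and infinite if $\kappa_n<1$.

For linear dynamics $c_k(x)=\mathbf Fx$, Gaussian integration gives $\log V_k(x)=-\frac12x^T\boldsymbol\Lambda_kx+O(1+|x|)$, where
$$\boldsymbol\Lambda_k=\mathbf F^T\big[\boldsymbol\Gamma_{k+1}-\boldsymbol\Gamma_{k+1}(\mathbf Q_{k+1}^{-1}+\boldsymbol\Gamma_{k+1})^{-1}\boldsymbol\Gamma_{k+1}\big]\mathbf F,\qquad\boldsymbol\Lambda_t=\mathbf 0.\tag{3}$$
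We set $\mathbf D_k=\boldsymbol\Gamma_k-\boldsymbol\Lambda_k$. If the twisting is the ideal one for a linearized model with measurement matrices $\mathbf H_k$ and noise covariances $\mathbf R_k$, then $\mathbf D_k=\mathbf H_k^T\mathbf R_k^{-1}\mathbf H_k$.

### A. Resampling

Let $N_k^j$ be the number of offspring of $\xi_k^j$. A resampling method is *unbiased* if $N_k^j$ has conditional mean $n\bar W_k^j$. Multinomial resampling draws the ancestors independently. Systematic resampling rounds each $n\bar W_k^j$ up or down. We say that particle 1 *takes over* at time $k$ if $N_k^1=n$.

**Proposition 1.** Conditionally on the particles up to time $k$, the following hold.

(a) Under multinomial resampling, particle 1 takes over with probability $(\bar W_k^1)^n$.

(b) Under any unbiased method, if $W_k^i\le W_k^1/(2n^2)$ for all $i\ge2$, particle 1 takes over with probability at least $1/2$.

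(c) Under systematic resampling, $\sum_i\varphi(W_k^{A_k^i})\le\sum_i\varphi(W_k^i)$ almost surely for every nonincreasing $\varphi$.

See Appendix A for the proof.

### B. Consequences for PMCMC

We use two known results about particle marginal Metropolis–Hastings (PMMH). Let $f$ be a function of the parameter that is square integrable under the posterior.

First, suppose that the proposal is a Gaussian random walk. If there is a set of positive posterior probability on which the likelihood estimate has infinite variance and $f$ differs from its posterior mean, then the asymptotic variance of $f$ is infinite [4, Thm. 2].

Second, write $S\le_{\rm cx}S'$ if $\mathbb E\Phi(S)\le\mathbb E\Phi(S')$ for every convex $\Phi$. If two unbiased estimates are so ordered at every parameter value, then the first gives an asymptotic variance for $f$ no larger than the second [10, Thm. 10(c)].

## III. The Exact Moment Index

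**Assumption 1.** The state is scalar, $c_k(x)=ax$ with $a>0$, and $\mathbf Q_k=q_k^2$ with $q_k>0$. The likelihood is $g_k(x)=G(|y_k-x|)$, where $G$ is positive, continuous and strictly decreasing, and $\log G(r)=o(r^2)$ as $r\to\infty$. The twisting is Gaussian, and the numbers $d_k:=\mathbf D_k$ are nonnegative and not all zero.

Student-$t$ and Laplace noise satisfy the condition on $G$. For non-Gaussian noise, [1, Sec. V] proposes twisting with a Gaussian model of the same variance. When all future measurements are used, $d_k$ is then the reciprocal of that variance.

For $u,v\in\mathbb R^{t+1}$ define
$$J(u,v)=\sum_{k=0}^td_k\Big(q_kv_k+\sum_{j<k}a^{k-j}q_ju_j\Big)^2,$$
and, with inequalities taken componentwise,
$$1/\underline\kappa_n=\max\{J(u,v):0\le v\le u,\ |u|^2+(n-1)|v|^2=1\}.\tag{4}$$
Our first result shows that the two resampling methods in [1] are the extreme cases. It is proved, with its corollary, in Appendix B.

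**Theorem 1.** Under Assumption 1, $\kappa_1=\underline\kappa_1$, and for every $n$, $t$ and unbiased resampling method,
$$\underline\kappa_n\le\kappa_n\le n\kappa_1 .$$
Multinomial resampling attains the lower bound. Systematic resampling attains the upper bound.

The case $n=1$ agrees with the condition in [6]. Taking $v=0$ in (4) shows that $\underline\kappa_n$ is bounded in $n$ as soon as $d_k>0$ for some $k\ge1$.

**Corollary 1.** Suppose also that $a<1$, $q_k=q$ and $d_k=d$, and put $\kappa_*=(1-a)^2/(dq^2)$. Under systematic resampling, $\kappa_n\ge n\kappa_*$ for every $t$, and $\kappa_n\to n\kappa_*$ as $t\to\infty$. Under multinomial resampling,
$$\lim_{t\to\infty}\kappa_n=\begin{cases}n\kappa_*,&n\le1/a,\\[2pt]\dfrac{\kappa_*}{a^2+(1-a)^2/(n-1)},&n\ge1/a.\end{cases}$$

The estimate is very large when the whole cloud is far from the data. Under multinomial resampling it is enough for one particle to stray and then take over. The takeover is unlikely, but with a heavy-tailed likelihood its cost is negligible on the Gaussian scale. Under systematic resampling, Proposition 1(c) prevents selection from moving the cloud outwards, so all $n$ particles must make the excursion themselves.

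**Remark 1.** Filters that twist every particle [11], [12] never have an index above $\kappa_1$. Let $\check Z$ be their estimate and let $w(x_{0:t})=V_{-1}\prod_k(g_kV_k/\psi_k)(x_k)$ be the one-particle estimate. Then $\check Z\ge n^{-t-1}w$ along every ancestral line. Applying unbiasedness on path space [3] to the function $w^p$ gives $\mathbb E\check Z^{1+p}\ge n^{-p(t+1)}\widetilde{\mathbb E}w^{1+p}$. The linear growth in Theorem 1 is therefore an advantage of the construction in [1] over these later methods.

## IV. Nonlinear and Partially Observed Models

### A. A necessary and sufficient condition

**Assumption 2.** For some $K\ge1$ and all $k$ and $x$,
$$|c_k(x)|\le K(1+|x|),\qquad e^{-K(1+|x|^2)}\le g_k(x)\le K .$$

This covers the Gaussian models of [1, Sec. V] whose mean functions grow at most linearly. Let $\zeta$ be a standard Gaussian vector and let $\rho_k(u)=\mathbb P(g_k(\zeta)\le u)$. Consider two conditions on the model.

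**(M)** For all $k<t$ and $\lambda>0$ there is $m\ge1$ such that $\mathbb E\big[e^{\lambda|c_k(\zeta)|^2}g_k(\zeta)^m\big]<\infty$.

**(S)** For all $k<t$ and $\lambda>0$ there is $m\ge1$ such that $\mathbb E\big[e^{\lambda|c_k(\zeta)|^2}\rho_k(g_k(\zeta)/m)^m\big]<\infty$.

Both concern states whose offspring land far away. Condition (M) asks that their likelihood be small in value. Condition (S) asks only that it rank low among the likelihoods of other states. The next theorem is proved in Appendix C.

**Theorem 2.** Let Assumption 2 hold.

(a) If (M) holds, then under multinomial resampling $\kappa_n\to\infty$ for every Gaussian twisting. If (M) fails, then for every $p>0$ there is a Gaussian twisting for which multinomial resampling gives $\widetilde{\mathbb E}\widetilde Z^{1+p}=\infty$ for all $n$.

(b) If (S) holds, then under systematic resampling $\kappa_n\to\infty$ for every Gaussian twisting. If (S) fails, then for every $p>0$ there is a Gaussian twisting for which *every* unbiased method gives $\widetilde{\mathbb E}\widetilde Z^{1+p}=\infty$ for all $n$.

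In particular, (M) implies (S). The first half of (b) uses only the bound $N_k^j\le n\bar W_k^j+2$, so it also holds for stratified resampling.

To illustrate, let $t\ge1$ and $c_k(x)=\mathbf Fx$ with $\mathbf F\ne\mathbf 0$.

* Let $g_k(x)=G(|y_k-x|)$ with $G$ as in Assumption 1, in any dimension. Then (M) fails. Condition (S) holds because $\rho_k(g_k(x))=\mathbb P(|\zeta-y_k|\ge|x-y_k|)$ has Gaussian decay in $x$.
* Let $g_k(x)=\mathcal N(y_k\mid\mathbf Hx,\mathbf R)$ with $\mathbf H\ne\mathbf 0$. Then both conditions are equivalent to $\ker\mathbf H\subseteq\ker\mathbf F$. The inclusion gives $|\mathbf Fx|\le C|\mathbf Hx|$ and hence (M). If instead $\mathbf Hv=0$ and $\mathbf Fv\ne0$, then $\rho_k(g_k/m)$ is bounded below on a tube around the line $\mathbb Rv$, and (S) fails for large $\lambda$.

### B. Unobserved directions

A particle can travel far in an unobserved direction without losing weight, and can then take over under any resampling method. This bounds the index of a *given* twisting. The proof is in Appendix D.

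**Theorem 3.** Let $c_k(x)=\mathbf Fx$ and let the twisting be Gaussian. Suppose that for some $j<t$ the function $g_j$ has essential infimum zero and is invariant under translations along a vector $v$. Put $x_k=\mathbf F^{k-j}v$. Suppose that for each $k>j$ there is $\ell_k\ge0$ with
$$\log g_k(Rx_k+z)\ge-\tfrac12\ell_kR^2-o(R^2)\qquad(R\to\infty),$$
uniformly for $z$ in bounded sets. Then for every $n\ge2$ and every unbiased resampling method,
$$\kappa_n\le\frac{v^T\mathbf Q_j^{-1}v+\sum_{k>j}\ell_k}{\sum_{k>j}(x_k^T\mathbf D_kx_k-\ell_k)},\tag{5}$$
provided that the denominator is positive.

To evaluate the bound, note that (3) gives
$$\sum_{k>j}x_k^T\mathbf D_kx_k=x_{j+1}^T\boldsymbol\Gamma_{j+1}x_{j+1}+\sum_{k=j+2}^tx_k^T\boldsymbol\Gamma_k(\mathbf Q_k^{-1}+\boldsymbol\Gamma_k)^{-1}\boldsymbol\Gamma_kx_k.\tag{6}$$

## V. Recovering the Moments

This section applies to every twisted filter in [1, Sec. IV], with any proposal and any history-dependent twisting functions. We use only that $Z$, $\widetilde Z$ and $L=Z/\widetilde Z=d\widetilde{\mathbb P}/d\mathbb P$ can be evaluated on a run from either law.

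The classical remedy for heavy tails is a defensive mixture [13], [6]. One runs the twisted filter with probability $\alpha$ and the untwisted filter otherwise, and reports
$$Z_\alpha=Z/(1-\alpha+\alpha L).$$
Here $Z_0$ is the untwisted estimate and $Z_1$ the twisted one. A mixture can be worse than $\widetilde Z$; for instance, it is no longer exact under ideal twisting. Control variates limit this loss [14], but they can make the estimate negative, which PMMH does not allow.

Algorithm 1 avoids both defects. It finds two runs whose values of $L$ lie on opposite sides of 1, and interpolates $Z$ linearly to $L=1$. It rests on the decomposition of a centred law into two-point laws used in the Skorokhod embedding [15], and is akin to random quadrature rules that are exact on prescribed functions [16]. Algorithm 2 is a cheaper variant.

**Algorithm 1** (interpolated estimate)

1. Run the untwisted filter to get $(Z,L)$. If $L=1$, return $Z$.
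2. If $L<1$, repeat twisted runs $(Z',L')$ until one is accepted, accepting with probability $(1-1/L')_+$.
3. If $L>1$, repeat untwisted runs $(Z',L')$ until one is accepted, accepting with probability $(1-L')_+$.
4. Return $\widehat Z=\dfrac{(L'-1)Z+(1-L)Z'}{L'-L}$.

**Algorithm 2** (guarded estimate, with parameter $0<\delta<1$)

1. Repeat twisted runs until $L\ge\delta$, and keep the last $\widetilde Z$.
2. With probability $1-\delta$, return $\widetilde Z$.
3. Run the untwisted filter and evaluate $(\widetilde Z',L')$ on it. If $L'\ge\delta$, return $\widetilde Z$.
4. Return $\widehat Z=(1-L'/\delta)\widetilde Z+(L'/\delta)\widetilde Z'$.

All runs are independent, and $\widehat Z$ denotes the returned value. Appendix E proves the following.

**Theorem 4.** Both algorithms return positive unbiased estimates of $p(y_{0:t})$.

(a) For Algorithm 1, $\widehat Z\le_{\rm cx}Z_\alpha$ for every $\alpha\in[0,1]$. The expected number of runs is at most $1+1/\tau$, where $\tau$ is the total variation distance between $\mathbb P$ and $\widetilde{\mathbb P}$.

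(b) For Algorithm 2, $\widehat Z\le_{\rm cx}Z_1$, and $\mathbb E\widehat Z^{1+p}\le(2/\delta)^p\,\mathbb EZ^{1+p}$ for all $p>0$. The expected number of runs is at most $\delta+1/(1-\delta)$.

Both estimates are thus exact under ideal twisting, and both have every moment that the untwisted estimate has. By Section II-B, PMMH with Algorithm 1 has asymptotic variance no larger than with either filter or any defensive mixture of them.

This comparison is per iteration, not per unit of computing time. Algorithm 1 needs about two runs when the two laws are very different, and more when twisting changes little. Algorithm 2 with $\delta=0.05$ needs fewer than $1.11$ runs on average.

## VI. Applications

### A. Autoregression with heavy-tailed noise

Take $a=0.9$, $q_k=1$ and Student-$t$ or Laplace measurement noise of unit variance. Twist with the matching Gaussian model, so that $d_k=1$.

By Corollary 1, systematic resampling gives finite variance for every $t$ once $n>100$. For multinomial resampling and $t\ge2$, taking $u=(1,0,\dots,0)$ and $v=0$ in (4) gives $\kappa_n\le1/(a^2+a^4)<0.69$. Three measurements therefore make the variance infinite for every $n$. Table I lists the limits for long records.

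**Table I.** The index $\kappa_n$ as $t\to\infty$, from Corollary 1.

| $n$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Multinomial | 0.01 | 0.0122 | 0.0123 | 0.0123 | 0.0123 |
| Systematic | 0.01 | 0.02 | 0.1 | 1 | 10 |

### B. Range and bearing tracking

Both examples in [1] use a planar position and velocity with time step $\Delta$ and, for $k\ge1$,
$$\mathbf F=\begin{bmatrix}\mathbf I&\Delta\mathbf I\\\mathbf 0&\mathbf I\end{bmatrix},\qquad\mathbf Q_k=q^2\begin{bmatrix}\Delta^3\mathbf I/3&\Delta^2\mathbf I/2\\\Delta^2\mathbf I/2&\Delta\mathbf I\end{bmatrix}.$$
The measurements depend on position only. Theorem 3 applies with $v=(0,u)$ for any unit vector $u$. Then $x_k=((k-j)\Delta u,u)$, and $v^T\mathbf Q_j^{-1}v=4/(q^2\Delta)$ for $j\ge1$. In applying it we take $t,n\ge2$.

Let the range and bearing variances be $\sigma_1^2$ and $\sigma_2^2$, and let the last measurement be linearized at a fixed position $\hat r$. Take $j=t-1$ and $u\perp\hat r$. Then $\ell_t=\Delta^2/\sigma_1^2$ and $x_t^T\boldsymbol\Gamma_tx_t=\Delta^2/(|\hat r|^2\sigma_2^2)$. Hence $\kappa_n$ is bounded over all $n$ and all unbiased methods whenever $|\hat r|\sigma_2<\sigma_1$, that is, whenever the bearing locates the target more precisely than the range.

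### C. Signal strength positioning

Here each measurement is a nonconstant affine function of the log-distance to a base station, plus Gaussian noise of variance $\sigma^2$. The stations are at distinct positions, and at least one is heard at each time. Since $\log g_k$ decays only like the squared logarithm of distance, $\ell_k=0$.

First let the linearization points be fixed by the data, and let $\mathbf H_t$ be the last measurement Jacobian. Taking $j=t-1$ and the best $u$ in (5) gives
$$\kappa_n\le\frac{4\sigma^2}{q^2\Delta^3\|\mathbf H_t\|^2}.$$
Longer records make matters worse. If $\boldsymbol\Gamma_k\succeq\gamma\mathbf I$ for some $\gamma>0$ and all $2\le k\le t/2+1$, then the corresponding terms of (6) with $j=1$ are at least a constant times $k^2$. Thus $\kappa_n\le C/t^3$, where $C$ depends only on $\gamma$, $q$ and $\Delta$.

The filters tested in [1] choose their linearization points from the particles. These points can approach a base station, where the Jacobian is unbounded. This has a stronger consequence, proved in Appendix D.

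**Proposition 2.** In the signal strength model with $t\ge1$, the filters twisted-BSPF-local and twisted-BSPF-mode of [1, Sec. VI] have $\kappa_n=0$. This holds for every $n$, every parameter value and every unbiased resampling method.

By Section II-B, Gaussian random-walk PMMH with either filter has infinite asymptotic variance for every nonconstant square integrable function of the parameters. Applied to the same filters, Algorithms 1 and 2 give likelihood estimates with all moments finite.

## VII. Conclusion

Gaussian twisting can turn a bounded likelihood estimate into one with infinite variance, and the resampling method can decide whether more particles help. Under Assumption 1, systematic resampling gives the largest possible moment index and multinomial resampling the smallest. When condition (S) fails, no unbiased method is safe for every Gaussian twisting, but the estimate can be repaired at little cost.

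These findings do not contradict the gains observed in [1]. The events responsible are very rare when $n$ is large, and a simulation of ordinary length may never meet them. We have determined which moments are finite, not how large they are. Bounding their size, and finding the exact index for multivariate models, remain open.

## Appendix A: Proof of Proposition 1

Part (a) is immediate. For (b), unbiasedness gives $\mathbb E[n-N_k^1]=n(1-\bar W_k^1)\le1/2$, and Markov's inequality applies.

For (c), let $w$ be the mean weight. Rounding gives $N_k^j\ge1$ if $W_k^j\ge w$, and $N_k^j\le1$ if $W_k^j\le w$. Since $\sum_j(N_k^j-1)=0$,
$$\sum_i\varphi(W_k^{A_k^i})-\sum_i\varphi(W_k^i)=\sum_j(N_k^j-1)\big(\varphi(W_k^j)-\varphi(w)\big),$$
and every term on the right is nonpositive. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Fix $n$ and $t$. Put $m_k=\min_i|\xi_k^i|$ and $|\omega|^2=\sum_{k,i}(\omega_k^i)^2$. Write $o(|\omega|^2)$ for a quantity that, for every $\varepsilon>0$, is bounded in absolute value by $\varepsilon|\omega|^2+C_\varepsilon$, whatever the ancestor indices.

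Every particle satisfies $|\xi_k^i|\le C(1+|\omega|)$. Up to errors $o(|\omega|^2)$, the logarithms of $g_k$, $\psi_k$ and $V_k$ at a particle $\xi$ are therefore $0$, $-\frac12\Gamma_k\xi^2$ and $-\frac12\Lambda_k\xi^2$. Both $\Gamma_k$ and $\Lambda_k$ are nonnegative, and a sum of $n$ positive terms is within a factor $n$ of its largest term. So (1) gives
$$\log\widetilde Z=\tfrac12\sum_kd_km_k^2+o(|\omega|^2),\qquad\log Z=o(|\omega|^2),\qquad\log\bar W_k^i=o(|\omega|^2).\tag{B.1}$$

*Lower bound for every method.* Let $u_k=\max_i|\omega_k^i|$ and $v_k=\min_i|\omega_k^i|$. Then $0\le v\le u$ and $|u|^2+(n-1)|v|^2\le|\omega|^2$. Following the ancestral line of a particle that attains $v_k$,
$$m_k\le C+q_kv_k+\sum_{j<k}a^{k-j}q_ju_j .$$
Hence $\sum_kd_km_k^2\le|\omega|^2/\underline\kappa_n+o(|\omega|^2)$. Since $\mathbb Ee^{s|\omega|^2/2}<\infty$ for $s<1$, (2) and (B.1) give $\kappa_n\ge\underline\kappa_n$.

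*Upper bound for every method.* Choose a unit vector $u\ge0$ with $J(u,u)=1/\underline\kappa_1$. The event that $|\omega_k^i-Ru_k|\le1$ for all $i$ and $k$ has probability $\exp\{-nR^2/2+O(R)\}$. On it, $\xi_k^i=R\sum_{j\le k}a^{k-j}q_ju_j+O(1)$ whatever the ancestors. By (B.1),
$$\mathbb E[Z\widetilde Z^p]\ge\exp\{\tfrac12R^2(p/\underline\kappa_1-n)+o(R^2)\}.$$
Letting $R\to\infty$ gives $\kappa_n\le n\underline\kappa_1$. In particular, $\kappa_1=\underline\kappa_1$.

*Multinomial resampling.* Let $n\ge2$ and let $(u,v)$ attain (4). Consider the event that particle 1 takes over at every resampling step and that, for all $k$,
$$|\omega_k^1-Ru_k|\le1,\qquad|\omega_k^i-Rv_k|\le1\quad(i\ge2).$$
By Proposition 1(a) and (B.1), each takeover has conditional probability $e^{o(R^2)}$. The event therefore has probability $\exp\{-R^2/2+o(R^2)\}$. On it, $\sum_kd_km_k^2=R^2J(u,v)+O(R)$, because $v\le u$. So (2) is infinite when $pJ(u,v)>1$, which gives $\kappa_n\le\underline\kappa_n$.

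*Systematic resampling.* Proposition 1(c) with $\varphi=(G^{-1})^2$ gives
$$\sum_i(\xi_k^{A_k^i}-y_k)^2\le\sum_i(\xi_k^i-y_k)^2 .$$
Let $r_k$ and $w_k$ be the Euclidean norms of $(\xi_k^i)_{i=1}^n$ and $(\omega_k^i)_{i=1}^n$. The triangle inequality yields $r_0\le q_0w_0+C$ and $r_k\le ar_{k-1}+q_kw_k+C$. Since $nm_k^2\le r_k^2$ and $|w|=|\omega|$,
$$n\sum_kd_km_k^2\le J(w,w)+o(|\omega|^2)\le|\omega|^2/\kappa_1+o(|\omega|^2).$$
As in the first step, $\kappa_n\ge n\kappa_1$. This proves the theorem.

*The corollary.* The triangle inequality gives
$$J(u,v)\le\kappa_*^{-1}\big(a|u|+(1-a)|v|\big)^2,$$
so $\kappa_1\ge\kappa_*$. For constant nonnegative vectors the ratio of the two sides tends to 1 as $t\to\infty$. Hence $\kappa_*/\underline\kappa_n$ converges to the maximum of $(aU+(1-a)V)^2$ over $0\le V\le U$ with $U^2+(n-1)V^2=1$.

If $na\ge1$, the point $(U,V)\propto(a,(1-a)/(n-1))$ is feasible, and by the Cauchy–Schwarz inequality the maximum is $a^2+(1-a)^2/(n-1)$. Otherwise the maximum is at $U=V=n^{-1/2}$ and equals $1/n$. ∎

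## Appendix C: Proof of Theorem 2

We use two elementary facts. First, for each positive definite $\mathbf Q$ there are $s\ge1$ and $C$ such that, for all $b$ and all measurable $\varphi\ge0$, with $\xi\sim\mathcal N(b,\mathbf Q)$,
$$\mathbb E\varphi(\xi)\le Ce^{C|b|^2}\big(\mathbb E\varphi(\zeta)^s\big)^{1/s},\qquad\mathbb E\varphi(\zeta)\le Ce^{C|b|^2}\big(\mathbb E\varphi(\xi)^s\big)^{1/s}.\tag{C.1}$$
This is Hölder's inequality: for $r>1$ close enough to 1, the $r$th moment of either density ratio is a convergent Gaussian integral of size at most $Ce^{C|b|^2}$. Any larger $s$ also works.

Second, if $n$ independent events each have probability at most $\varepsilon$, then
$$\mathbb P(\text{more than }\eta n\text{ of them occur})\le2^n\varepsilon^{\eta n}.\tag{C.2}$$

For a given $k$, put $\theta_m=g_k/K$ when treating (M), and $\theta_m=\rho_k(g_k/m)$ when treating (S). In both cases $0\le\theta_m\le1$, and $\theta_m^m$ is nonincreasing in $m$.

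### Sufficiency

Call a family of events indexed by $n$ and $R$ *negligible* if, for every $\lambda$ and all sufficiently large fixed $n$, its probability is $O(e^{-\lambda R^2})$ as $R\to\infty$. Finite unions and rescaling of $R$ preserve this property. We prove the following by induction on $k$.

*Claim.* For every $\eta\in(0,1)$, the event that more than $\eta n$ indices satisfy $|b_k^i|>R$ is negligible.

Applying (C.2) to the noise variables shows that the claim at time $k$ implies the same statement for the $\xi_k^i$. The claim is trivial at time 0. Assume it at time $k<t$, and fix $\eta$ and $\lambda$. Call $x$ *far* if $|c_k(x)|>R$. We must bound the number of offspring of far particles.

*Step 1: far particles have small $\theta_m$.* Each particle at time $k$ is generated by one of the $n^{k+1}$ noise sequences $(\omega_0^{i_0},\dots,\omega_k^{i_k})$. Each fixed sequence generates a copy of $X_k$. The density of $X_k$ is at most $Ce^{-|x|^2/C}$, by induction from the linear growth of the $c_j$. So (C.1) gives, for every measurable $B$,
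$$\mathbb P(\xi_k^i\in B\text{ for some }i)\le Cn^{k+1}\mathbb P(\zeta\in B)^{1/s},$$
with $s$ independent of $n$. Take $s$ large enough to serve for $\mathbf Q_k$ in (C.1) as well.

Choose $m$ such that $\mathbb E[e^{(s\lambda+1)|c_k(\zeta)|^2}\theta_m(\zeta)^m]<\infty$. By Markov's inequality, the probability that $\zeta$ is far and $\theta_m(\zeta)>e^{-R^2/m}$ is $O(e^{-s\lambda R^2})$. Hence, outside an event of probability $O(e^{-\lambda R^2})$,
$$\theta_m(\xi_k^i)\le e^{-R^2/m}\quad\text{for every far particle.}\tag{C.3}$$

*Step 2, multinomial resampling.* Choose $\varepsilon$ with $K\varepsilon^2=1/(2m)$. Outside a negligible event some particle has $|\xi_k^i|\le\varepsilon R$, and so has weight at least $e^{-K-R^2/(2m)}$. By (C.3), the far particles then have total normalized weight at most $nKe^Ke^{-R^2/(2m)}$. By (C.2), they have more than $\eta n$ offspring with probability $O(e^{-\eta nR^2/(2m)})$. This is $O(e^{-\lambda R^2})$ for large $n$.

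*Step 2, systematic resampling.* Call $z$ *weak* if $\rho_k(g_k(z))\le e^{-R^2/m}$. Since $\rho_k$ is the distribution function of $g_k(\zeta)$, the vector $\zeta$ is weak with probability at most $e^{-R^2/m}$.

Given the $b_k^i$, the particles are independent. By (C.1), for small enough $\varepsilon$ a particle with $|b_k^i|\le\varepsilon R$ is weak with probability at most $Ce^{-R^2/(2ms)}$. Apply the claim and (C.2), each with fraction $1/4$. Outside a negligible event, at least $n/2$ particles are not weak.

Let $z$ be a particle that is not weak and $x$ a far particle. By (C.3), $\rho_k(g_k(z))>\rho_k(g_k(x)/m)$, so $g_k(z)>g_k(x)/m$. Each far particle therefore has normalized weight at most $2m/n$, and at most $2m+2$ offspring.

A far particle satisfies $|x|>R/K-1$. Outside a negligible event there are thus at most $\eta n/(2m+2)$ far particles, and together they have at most $\eta n$ offspring.

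This completes the induction in both cases. In particular, the event $\{\min_i|\xi_k^i|>R\}$ is negligible for each $k$. Since $g_k$ and $V_k$ are bounded, (1) gives
$$\widetilde Z\le C_n\exp\Big\{K'\sum_k\min_i|\xi_k^i|^2\Big\},$$
with $K'$ independent of $n$. As $Z$ is bounded, (2) is finite for any given $p$ once $n$ is large.

### Necessity

Suppose that the condition fails at $(k,\lambda)$. It suffices to treat $0<p\le1$. Take $\psi_{k+1}(x)=e^{-\gamma|x|^2}$, with $\gamma$ chosen below, and $\psi_j=1$ for $j\ne k+1$. Then
$$\widetilde Z=Z\,\frac{\sum_i\bar W_k^iV_k(\xi_k^i)}{n^{-1}\sum_i\psi_{k+1}(\xi_{k+1}^i)}.$$
Below, $c>0$ may depend on $n$ and $\gamma$, but $K_1$ and $K_2$ depend on neither.

Restrict (2) to the event that $|\omega_j^i|\le1$ for all $i$ and all $j\ne k$, and that particle 1 takes over at time $k$. Write $x=\xi_k^1$. On this event the particles before time $k$ and the means $b_k^i$ are bounded, and the later particles are $O(1+|x|)$, uniformly in $n$.

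By Assumption 2, $Z$ and $\bar W_k^1$ are each at least $ce^{-K_1|x|^2}$. The same bound holds for the conditional density of $\xi_k^1$ at $x$ given the past. It holds for $V_k(x)$ too, on restricting its defining integral to the unit ball. Moreover,
$$\psi_{k+1}(\xi_{k+1}^i)\le c^{-1}e^{-\gamma|c_k(x)|^2/2}\quad\text{for all }i.$$

Given the past and $\xi_k^1=x$, the takeover has probability at least $(g_k(x)/(nK))^n$ under multinomial resampling. Under any unbiased method, Proposition 1(b) and (C.1) show that it has probability at least $c\,\rho_k(g_k(x)/(2n^2))^{s(n-1)}$. In either case it is at least $c\,\theta_m(x)^m$ for some $m$ depending on $n$. Therefore
$$\mathbb E[Z\widetilde Z^p]\ge c\int e^{p\gamma|c_k(x)|^2/2}\,\theta_m(x)^m\,e^{-K_2|x|^2}\,dx .$$

Let $s'$ be the exponent in (C.1) for $\mathbf Q=\mathbf I/(2K_2)$, and choose $\gamma=2s'\lambda/p$. This choice depends on neither $n$ nor the resampling method. If the integral were finite, the second inequality in (C.1) with $\varphi=e^{\lambda|c_k|^2}\theta_m^m$ would give $\mathbb E\varphi(\zeta)<\infty$, because $\theta_m\le1$. That contradicts the failure of the condition. ∎

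## Appendix D: Proof of Theorem 3 and Proposition 2

*Theorem 3.* Choose $\varepsilon>0$ and bounded sets $B_0,\dots,B_j$ of positive measure with $g_k\ge\varepsilon$ on $B_k$. Since $g_j$ has essential infimum zero, there are $\varepsilon'>0$ and a bounded set $B'$ of positive measure on which $\varepsilon'\le g_j\le\varepsilon/(2n^2)$. Consider the event that:

1. all particles lie in $B_k$ at each time $k<j$;
2. $\xi_j^1\in Rv+B_j$, and $\xi_j^i\in B'$ for $i\ge2$;
3. particle 1 takes over at time $j$;
4. $|\omega_k^i|\le1$ for all $i$ and all $k>j$.

By translation invariance $W_j^1\ge\varepsilon$, so Proposition 1(b) applies. The event has probability at least $\exp\{-\frac12R^2v^T\mathbf Q_j^{-1}v-O(R)\}$.

On this event, the factors with $k\le j$ in (1) are bounded below uniformly in $R$. Indeed, $\psi_k$ is bounded, and particle 2 stays in a bounded set on which $g_k$ is bounded below. For $k>j$ we have $\xi_k^i=Rx_k+O(1)$. Hence
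$$\log\mathbb E[Z\widetilde Z^p]\ge\frac{R^2}2\Big[p\sum_{k>j}(x_k^T\mathbf D_kx_k-\ell_k)-\sum_{k>j}\ell_k-v^T\mathbf Q_j^{-1}v\Big]-o(R^2).$$
Letting $R\to\infty$ proves (5). ∎

*Proposition 2.* In both filters, the last twisting function for an offspring of particle $i$ is Gaussian with $\boldsymbol\Gamma_t^i=\mathbf H(\hat x^i)^T\mathbf H(\hat x^i)/\sigma^2$. Here $\mathbf H$ is the measurement Jacobian, and $\hat x^i$ comes from one extended Kalman update with $y_t$. The norm of $\mathbf H$ tends to infinity at a station $r_1$ heard at time $t$.

We first show that, when all the predictions $\mathbf F\xi_{t-1}^i$ equal a suitable point, the common linearization point is arbitrarily close to $r_1$. In the mode filter, the update starts from the empirical mean and covariance of the predictions. The covariance is then zero and the update does not move the mean, so any point close to $r_1$ will do.

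In the local filter, let the predicted position be $r=r_1+\varepsilon u$ with $|u|=1$. With $h$ the measurement function and $\mathbf J$ its Jacobian in position, the update displaces $r$ by
$$\big(3\sigma^2q^{-2}\Delta^{-3}\mathbf I+\mathbf J^T\mathbf J\big)^{-1}\mathbf J^T(y_t-h(r)).$$
The row of $\mathbf J$ for station $r_1$ is $cu^T/\varepsilon$ with $c\ne0$. The contribution of the other stations to $\mathbf J^T(y_t-h(r))$ has a limit as $\varepsilon\to0$ that does not depend on $u$. Choose $u$ parallel to this limit. The displacement is then
$$(\mathbf B_\varepsilon+c^2\varepsilon^{-2}uu^T)^{-1}\big[O(\varepsilon^{-1}|\log\varepsilon|)\,u+o(1)\big],$$
where $\mathbf B_\varepsilon$ has a positive definite limit. The inverse is bounded, and by the Sherman–Morrison formula it maps $u$ to $O(\varepsilon^2)$. So the displacement tends to zero. A small perturbation avoids the null set of predictions for which the linearization is undefined.

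With positive probability all the predictions lie in any given neighbourhood of the chosen point. By continuity, for every $M$ there is therefore a unit vector $z$ in the position coordinates such that, with positive probability, $z^T\boldsymbol\Gamma_t^iz\ge M$ for all $i$.

Condition on such a past and on the ancestors. Then $Z\widetilde Z^p$ is a positive constant times $(\sum_iW_t^i)^{1+p}$ divided by the $p$th power of the sum of the last twisting values. The event that $|\xi_t^i-b_t^i-Rz|\le1$ for all $i$ has log-probability $-\frac12nR^2z^T\mathbf Q_t^{-1}z+O(R)$. On it, $\log W_t^i=o(R^2)$ and each twisting value is at most $\exp\{-\frac12MR^2+O(R)\}$. The conditional expectation is thus infinite once $pM>n\|\mathbf Q_t^{-1}\|$. Since $M$ is arbitrary, $\kappa_n=0$. ∎

## Appendix E: Proof of Theorem 4

For each algorithm we construct a random positive measure $\nu$ on the space of runs such that $\widehat Z=\nu(Z)$ and
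$$\mathbb E[\nu(\varphi)]=\int\varphi\,d\mathbb P\quad\text{for all }\varphi\ge0.\tag{E.1}$$
Unbiasedness follows at once. Suppose also that $w>0$ is a probability density with respect to $\mathbb P$ and that $\nu(w)=1$ almost surely. For convex $\Phi$, which we may take nonnegative after subtracting an affine function, Jensen's inequality and (E.1) give
$$\mathbb E\Phi(\widehat Z)\le\mathbb E\big[\nu\big(w\,\Phi(Z/w)\big)\big]=\int\Phi(Z/w)\,w\,d\mathbb P.\tag{E.2}$$

*(a)* We have $\tau=\int(L-1)_+d\mathbb P=\int(1-L)_+d\mathbb P$. Each trial in step 2 or 3 succeeds with probability $\tau$, which gives the bound on the number of runs. The accepted run has law $(L-1)_+\mathbb P/\tau$ in step 2 and $(1-L)_+\mathbb P/\tau$ in step 3.

If the first run has $L=1$, let $\nu$ be the point mass at that run. Otherwise label the two retained runs $\chi^-$ and $\chi^+$ so that $L^-<1<L^+$. Adding the two orders in which they can be produced, their joint law is
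$$\tau^{-1}\big[(L^+-1)+(1-L^-)\big]\,\mathbb P(d\chi^-)\mathbb P(d\chi^+).$$
Let $\nu$ put mass $(L^+-1)/(L^+-L^-)$ at $\chi^-$ and mass $(1-L^-)/(L^+-L^-)$ at $\chi^+$. The factor $L^+-L^-$ cancels against the joint law. Integrating out the other run, the two atoms contribute $\int_{L<1}\varphi\,d\mathbb P$ and $\int_{L>1}\varphi\,d\mathbb P$. This proves (E.1).

By construction $\nu(1)=\nu(L)=1$. Applying (E.2) with $w=1-\alpha+\alpha L$ gives $\widehat Z\le_{\rm cx}Z_\alpha$.

*(b)* Let $b=\widetilde{\mathbb P}(L<\delta)=\int_{L<\delta}L\,d\mathbb P\le\delta$. The expected number of runs is $\delta+1/(1-b)$.

Put $\lambda=L'/\delta$ if step 4 is reached, and $\lambda=0$ otherwise. Then $\mathbb E\lambda=b$, and $\lambda$ is independent of the run kept in step 1, whose law is $\widetilde{\mathbb P}(\cdot\mid L\ge\delta)$. Let $\nu$ put mass $(1-\lambda)/L$ at that run and, if step 4 is reached, mass $1/\delta$ at the untwisted run. The two atoms contribute $\int_{L\ge\delta}\varphi\,d\mathbb P$ and $\int_{L<\delta}\varphi\,d\mathbb P$, so (E.1) holds.

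Since $\nu(L)=1$, (E.2) with $w=L$ gives $\widehat Z\le_{\rm cx}Z_1$. Finally, $\nu(1)\le2/\delta$, so Hölder's inequality gives $\widehat Z^{1+p}\le(2/\delta)^p\,\nu(Z^{1+p})$. Taking expectations completes the proof. ∎
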